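# Sharp Local Sample Complexity of Inverse Filtering for Generic Hidden Markov Models in Strong Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Mattila, Rojas, Krishnamurthy and Wahlberg recover the sensor of a *hidden Markov model* (HMM) from the posteriors of its filter, and propose clustering when the posteriors are noisy. We determine how far any method can improve on this in strong noise. Consider a stationary HMM with $X$ states, $Y$ symbols, positive parameters and known dynamics. Its posteriors are read in Gaussian noise of known, large standard deviation $\sigma$. Estimating the sensor to a small accuracy $\varepsilon$, over any open set of sensors, requires order $\sigma^4/\varepsilon^2$ posteriors if $X\ge 2Y-1$, and order $\sigma^6/\varepsilon^2$ otherwise. For almost every model, these bounds are attained on a fixed neighborhood of the sensor, using only the index of the largest entry of each noisy posterior. The generic local exponent therefore never exceeds six, however large the alphabet. In the same regime, no method reconstructs an individual observation appreciably better than a constant guess.

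## 1 Introduction

The HMM filter converts sensor readings into posterior distributions of a hidden state. Mattila et al. [1] showed how to reverse it. Two consecutive posteriors reveal the direction of one column of the observation matrix, and if that matrix has full column rank, the directions determine it. For noisy posteriors (their Problem 4), they cluster the perturbed directions. They give no error bound for this case, and in their experiment the clusters merge as the noise grows. This leaves the following question:

> *How many noisy posteriors does the best possible method need in order to recover the sensor, once the noise is too strong for clustering?*

If the hidden states are independent, the data form a Gaussian mixture with $Y$ components, and the cost can be a power of $\sigma$ that grows with $Y$. We show that a filter with generic dynamics behaves differently, because of its memory.

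**Applications** In the fault-detection setting of [1], a nominal sensor is known and a small deviation from it is sought. Our local bounds give the order of the monitoring time. For the owner of a filter, they quantify how long added noise conceals the sensor.

**Our contributions** We consider positive, stationary HMMs with known dynamics, in strong Gaussian noise.

1. For every transition matrix, we prove a lower bound of order $\sigma^4/\varepsilon^2$ if $X\ge2Y-1$, and $\sigma^6/\varepsilon^2$ otherwise. We also show that individual observations cannot be recovered.
2. We compute the generic number of sensor parameters visible in the covariance of the posterior. We show that third moments on windows of length $2Y-1$ generically determine all the others locally. The rank assumption of [1] is not needed.
3. For almost every model, we match the lower bounds locally and find the order of every eigenvalue of the Fisher information. On compact sets of generic sensors, the upper bound holds with an additive term that is polynomial in $\sigma$ and independent of $\varepsilon$.

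**Related work** The noise-free theory was extended to unknown dynamics in [2]. Krishnamurthy and Rangaswamy [3] study recursive estimation of a noisily observed belief, and likelihood-based sensor estimation, when the state path is also known. We know of no earlier determination of the noise exponent in inverse filtering.

The principle that information first appearing in moments of order $d$ costs $\sigma^{2d}$ samples comes from multireference alignment and orbit recovery [4, 5]. For independent samples, the corresponding tiers of Fisher information are described in [6, 7]; see also [8]. Upper bounds for a Markov-dependent alignment model appear in [9], and finite Gaussian mixtures are treated in [10].

We follow this principle, but those results do not settle our problem. The posteriors depend on the entire observation history, so the information bound needs a separate proof. Moreover, their moments are integrals against an implicitly defined invariant law, and our main task is to find $d$. We borrow the use of complex neighborhoods from Han and Marcus [11], and a matrix parametrization of discrete distributions from Gaussian quadrature [12].

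## 2 Preliminaries

We write $\mathbb 1$ for the all-ones vector, $\circ$ for the entrywise product, and $\|\cdot\|$ for the Euclidean norm of an array. A dot denotes differentiation with respect to the sensor in a direction $\dot B$. Constants $c,C>0$ may depend on the model and on the set of sensors considered, but not on $N$, $\sigma$ or $\varepsilon$.

### 2.1 The model and its filter

Let $X,Y\ge2$. Let $\mathcal P$ and $\mathcal B$ be the sets of entrywise positive row-stochastic matrices of sizes $X\times X$ and $X\times Y$. They are convex and relatively open, and $\dim\mathcal B=X(Y-1)$. "Almost every" refers to Lebesgue measure on these sets.

The state $x_k$ has transition matrix $P$ and stationary distribution $p$. The observation $y_k$ is drawn from row $x_k$ of the sensor $B=[b_1\dots b_Y]$. The posteriors satisfy

$$\pi_k=T_{y_k}(\pi_{k-1}),\qquad T_y(\pi)=\frac{b_y\circ P^T\pi}{b_y^TP^T\pi}.$$

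They form a Markov chain with transition operator

$$Lf(\pi)=\sum_y (b_y^TP^T\pi)\,f(T_y(\pi)).$$

In particular,

$$\mathbb E[\pi_{k+1}\mid\pi_k]=P^T\pi_k. \tag{1}$$

We use two classical facts about positive $P$ and $B$. The law of $\pi_k$ converges weakly, from every starting point, to a unique invariant law $\nu$ [13]. Also, two filters processing the same observations approach each other at a uniform exponential rate [14, Ch. 4].

### 2.2 Assumptions

These assumptions hold throughout.

**Assumption 1** (Positivity and stationarity). *The matrix $P\in\mathcal P$ is known, $B\in\mathcal B$, and the filter is stationary: $\pi_k$ is the law of $x_k$ given $(y_j)_{j\le k}$.*

**Assumption 2** (Gaussian noise). *The data are $\tilde\pi_k=\pi_k+\sigma w_k$ for $k=1,\dots,N$. Here $\sigma$ is known, and the $w_k\sim\mathcal N(0,I_X)$ are independent of each other and of the HMM.*

The experiment in [1] uses this noise, followed by projection onto the simplex. Our lower bounds survive any such post-processing. Our local estimator needs only $\arg\max_i[\tilde\pi_k]_i$, which Euclidean projection preserves.

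### 2.3 Problem formulation

Let $\operatorname{dist}(B,B')$ be the minimum of $\|B-B'\Pi\|$ over permutation matrices $\Pi$.

**Problem 1** (Sample complexity). *For $\mathcal U\subset\mathcal B$, find the least sample size $N(\varepsilon,\sigma;\mathcal U)$ at which some estimator satisfies $\Pr_B[\operatorname{dist}(\hat B,B)\le\varepsilon]\ge3/4$ for all $B\in\mathcal U$.*

The answer involves the moments

$$\Sigma=\operatorname{Cov}(\pi_0),\qquad M_k=\mathbb E[\pi_0\otimes\pi_k\otimes\pi_k],$$

and the integers

$$n_*=\min\Big\{X(Y-1),\binom X2\Big\},\qquad d=\begin{cases}2,&X\ge2Y-1,\\3,&X<2Y-1.\end{cases}$$

The matrix $\Sigma$ lies in the space $\mathcal S$ of symmetric matrices with zero row sums, which has dimension $\binom X2$. Thus $d=2$ exactly when $\dim\mathcal B\le\dim\mathcal S$.

## 3 Lower bounds for inverse filtering in strong noise

We begin with two lemmas. All proofs are in Appendix A.

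**Lemma 1.** *There is a bounded complex neighborhood $\Omega$ of the open simplex, within $\{\mathbb 1^T\pi=1\}$, with the following property. Let $\mathcal H$ be the bounded holomorphic functions on $\Omega$, with the supremum norm. Then $L$, acting on $\mathcal H$, and $\nu\in\mathcal H^*$ are analytic in $(P,B)\in\mathcal P\times\mathcal B$. With $Rf=Lf-\nu(f)$, the operators $R^k$ and their parameter derivatives have norm at most $C\theta^k$ for some $\theta<1$, locally uniformly in $(P,B)$.*

Consequently, $\Sigma$ and all $M_k$ are real analytic in $(P,B)$.

Let $I_N(B;\dot B)$ be the Fisher information of the whole sample in the direction $\dot B$.

**Lemma 2.** *Fix $P$ and a compact subset of $\mathcal B$. On this subset, for all sufficiently large $\sigma$ and all $N$,*

$$I_N(B;\dot B)\le CN\big(\sigma^{-4}\|\dot\Sigma\|^2+\sigma^{-6}\|\dot B\|^2\big). \tag{2}$$

Only one matrix appears in the first term because, by (1), the autocovariance at lag $k$ is $\Sigma P^k$. Further lags give no new second-order equations for the sensor.

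### 3.1 Recovering the sensor

**Theorem 1.** *For every $P\in\mathcal P$ and every $\mathcal U\subset\mathcal B$ with nonempty interior,*

$$N(\varepsilon,\sigma;\mathcal U)\ge c\,\sigma^{2d}/\varepsilon^2$$

*for all sufficiently large $\sigma$ and sufficiently small $\varepsilon$.*

Here and below, the threshold on $\sigma$ does not depend on $\varepsilon$, and conversely.

### 3.2 Recovering the observations

**Theorem 2.** *Even if $B$ is known, every estimator $\hat y_k$ based on $\tilde\pi_1,\dots,\tilde\pi_N$ satisfies*

$$\Pr[\hat y_k=y_k]\le\max_y b_y^Tp+C/\sigma,$$

*uniformly in $k$ and $N$.*

The first term is the success probability of always guessing the most frequent symbol.

## 4 Matching upper bounds for generic models

### 4.1 What the covariance determines

**Lemma 3.** *For almost every $(P,B)$, the derivative of $B\mapsto\Sigma$ has rank $n_*$.*

Counting parameters only gives the upper bound on this rank. When $P$ has rank one and $Y<X$, the rank is strictly smaller than $n_*$. The proof finds the missing directions at third order in a perturbation of such a $P$.

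### 4.2 What third moments determine

**Lemma 4.** *Let $B\in\mathcal B$ have no two collinear columns. For almost every $P$, the map*

$$B\mapsto(\Sigma,M_1,\dots,M_{2Y-3}) \tag{3}$$

*has injective derivative at $B$.*

The hypothesis is Assumption 3 of [1], and it allows $Y>X$. It is also necessary: transferring mass between collinear columns does not change the law of the posteriors.

### 4.3 An estimator and its sample complexity

Let $\mathcal G$ be the set of $(P,B)$ for which $P$ is invertible, $B\mapsto\Sigma$ has derivative of rank $n_*$, and (3) has injective derivative. By Lemmas 1, 3 and 4, $\mathcal G$ is open and has full measure.

Let $i_k$ be the index of the largest entry of $\tilde\pi_k$, and let $\mathbf e_i$ be the coordinate vectors. Put

$$v_k=\frac{\mathbb 1}{X}+\frac\sigma\kappa\Big(\mathbf e_{i_k}-\frac{\mathbb 1}X\Big),\qquad \kappa=\frac{\mathbb E\max_i[w_1]_i}{X-1}.$$

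Let $\hat m$ consist of the averages over $t$ of

$$v_t\otimes v_{t+1}\quad\text{and, if } d=3,\quad v_t\otimes v_{t+k}\otimes v_{t+k+1}\quad(1\le k\le2Y-3). \tag{4}$$

With $m_\sigma(B)=\mathbb E_B\hat m$, define

$$\hat B\in\arg\min_{B'\in\mathcal U}\|\hat m-m_\sigma(B')\|. \tag{5}$$

**Theorem 3.** *Let $(P,B_0)\in\mathcal G$. The following hold for all sufficiently large $\sigma$ and sufficiently small $\varepsilon$.*

*i) There is a closed ball $\mathcal U$ about $B_0$, independent of $\sigma$ and $\varepsilon$, such that*

$$c\,\sigma^{2d}/\varepsilon^2\le N(\varepsilon,\sigma;\mathcal U)\le C\sigma^{2d}/\varepsilon^2.$$

*The estimator (5) attains the upper bound.*

*ii) For $N\ge4Y$, the Fisher information matrix at $B_0$ has $n_*$ eigenvalues of order $N\sigma^{-4}$. The other $X(Y-1)-n_*$ have order $N\sigma^{-6}$.*

*iii) If $\mathcal K$ is compact and $\{P\}\times\mathcal K\subset\mathcal G$, there is a finite $a=a(P,\mathcal K)$ such that*

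$$N(\varepsilon,\sigma;\mathcal K)\le C\big(\sigma^{2d}/\varepsilon^2+\sigma^a\big).$$

**Remark 1.** *If the rows of $B_0$ are distinct, the upper bound in i) also holds for joint estimation of $(P,B)$ in a small ball. It suffices to add $v_t\otimes v_{t+2}$ to (4).*

## 5 Examples

**Five states** The sleep-staging system in [1] has $X=Y=5$. For almost every model with five states, Theorem 3 gives the following.

| Symbols $Y$ | Eigenvalues of order $N\sigma^{-4}$ | Eigenvalues of order $N\sigma^{-6}$ | Local sample complexity |
|---|---|---|---|
| 3 | 10 | 0 | $\sigma^4/\varepsilon^2$ |
| 4 | 10 | 5 | $\sigma^6/\varepsilon^2$ |
| 5 | 10 | 10 | $\sigma^6/\varepsilon^2$ |
| 100 | 10 | 485 | $\sigma^6/\varepsilon^2$ |

**No memory** The exceptional set in Lemma 4 cannot be removed. If $X=2$ and $P=\mathbb 1p^T$, the posteriors are independent draws from a distribution with $Y$ atoms on a line. Local identification then needs moments up to order $2Y-1$, which corresponds to the noise exponent $4Y-2$ [7, 10]. Arbitrarily small generic perturbations of $P$ bring the local exponent down to six. The constants in Theorem 3 are therefore not uniform in $P$.

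## 6 Conclusions

For almost every positive stationary HMM, the local sample complexity of inverse filtering in strong Gaussian noise is of order $\sigma^4/\varepsilon^2$ when $X\ge2Y-1$, and $\sigma^6/\varepsilon^2$ otherwise. The sensor remains recoverable although the observations do not, and full column rank is unnecessary.

We have not determined whether the term $\sigma^a$ in the global bound can be removed. We also make no claim about computational efficiency, or about the dependence of the constants on $X$ and $Y$.

## References

[1] R. Mattila, C. R. Rojas, V. Krishnamurthy, B. Wahlberg. Inverse filtering for hidden Markov models. NIPS, 2017.

[2] R. Mattila, C. R. Rojas, V. Krishnamurthy, B. Wahlberg. Inverse filtering for hidden Markov models with applications to counter-adversarial autonomous systems. arXiv:2001.11809.

[3] V. Krishnamurthy, M. Rangaswamy. How to calibrate your adversary's capabilities? Inverse filtering for counter-autonomous systems. arXiv:1905.07230.

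[4] A. Perry, J. Weed, A. Bandeira, P. Rigollet, A. Singer. The sample complexity of multireference alignment. SIAM J. Math. Data Sci., 2019.

[5] E. Abbe, J. Pereira, A. Singer. Estimation in the group action channel. ISIT, 2018.

[6] Z. Fan, R. Lederman, Y. Sun, T. Wang, S. Xu. Maximum likelihood for high-noise group orbit estimation and single-particle cryo-EM. arXiv:2107.01305.

[7] A. Balanov, T. Bendory, D. Edidin. The generalized method of moments is (almost) statistically efficient in low-SNR Gaussian latent-variable models. arXiv:2605.30095.

[8] A. Balanov, T. Bendory, D. Edidin. Sample complexity of weak-signal latent-variable models. arXiv:2610.24770.

[9] K. Abraham, A. Balanov, T. Bendory, C. Esteve-Yagüe. Sample complexity analysis of multi-target detection via Markovian and hard-core multi-reference alignment. arXiv:2510.17775.

[10] Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. Ann. Statist., 2020.

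[11] G. Han, B. Marcus. Analyticity of entropy rate of hidden Markov chains. arXiv:math/0507235.

[12] G. Golub, J. Welsch. Calculation of Gauss quadrature rules. Math. Comp., 1969.

[13] T. Kaijser. A limit theorem for partially observed Markov chains. Ann. Probab., 1975.

[14] O. Cappé, E. Moulines, T. Rydén. *Inference in Hidden Markov Models*. Springer, 2005.

[15] T. Kato. *Perturbation Theory for Linear Operators*. Springer, 1966.

## A Proofs

### A.1 Proof of Lemma 1

Take

$$\Omega=\{\pi\in\mathbb C^X:\ \mathbb 1^T\pi=1,\ \operatorname{Re}\pi_i>0,\ |\arg\pi_i-\arg\pi_j|<1\ \text{for all } i,j\}.$$

For $\pi\in\Omega$, the arguments of the entries span an interval $[a,b]$ containing zero, so $\Omega$ is bounded. Shrinking the arguments to zero and renormalizing shows that it is connected.

Let $c=\min P_{ij}$ and write $[P^T\pi]_j=c+\sum_i(P_{ij}-c)\pi_i$. This number has real part in $[c,1]$, and the tangent of its argument lies in $[(1-c)\tan a,(1-c)\tan b]$. Thus $P^T$ contracts the spread of the arguments by a fixed factor less than one. Multiplication by $b_y$ and normalization preserve that spread and keep the moduli bounded below.

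Hence each $T_y$ maps $\Omega$ into a compact subset of $\Omega$. This persists under small complex perturbations of $(P,B)$ that preserve row sums. It follows that $L$ is holomorphic in the parameters, and compact by Montel's theorem. Also $L1=1$.

For real parameters, $L^kf\to\nu(f)$ on the real open simplex, and a function in $\mathcal H$ is determined by its values there. So the only eigenvalue of modulus at least one is $1$, and its eigenfunctions are constant. There is no Jordan block, since $Lf=f+1$ would give $L^kf=f+k$.

An isolated simple eigenvalue has a holomorphic spectral projection, and the spectral gap persists under small perturbations [15, Ch. VII]. This gives the claims about $\nu$ and $R^k$. Cauchy's estimates give the derivative bounds. ∎

### A.2 Proof of Lemma 2

Take $\|\dot B\|=1$ and $\sigma\ge1$. Derivatives are taken with the data held fixed.

Write $Z=\mathcal O(\sigma^{-m})$ if, for each finite $r$, the $L^r$ norm of $\|Z\|+\|\dot Z\|$ is at most $C_r\sigma^{-m}$ for $\sigma\ge\sigma_r$, uniformly in time and locally uniformly in $B$. By Hölder's inequality, these orders multiply.

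*Step 1: the predictive law.* Set $t_k=(\tilde\pi_k-p)/\sigma^2$ and

$$g_k(\pi)=\exp\Big(t_k^T(\pi-p)-\frac{(\pi-p)^T(\pi-p)}{2\sigma^2}\Big).$$

Neither depends on $B$. With $\delta_k=\exp(C(1+\|w_k\|)/\sigma)-1$, we have $\|g_k-1\|_{\mathcal H}\le\delta_k$. On the real simplex, $g_k\ge(1+\delta_k)^{-1}$.

Let $\rho_k\in\mathcal H^*$ be the law of $\pi_k$ given $\tilde\pi_1,\dots,\tilde\pi_{k-1}$. The conditional density of $\tilde\pi_k$ relative to $\mathcal N(p,\sigma^2I)$ is $\rho_k(g_k)$. Bayes' rule gives $\rho_1=\nu$ and $\rho_{k+1}=(\rho_k+e_k)L$, where

$$e_k(f)=\frac{\rho_k((g_k-1)f)-\rho_k(g_k-1)\rho_k(f)}{\rho_k(g_k)}. \tag{6}$$

*Step 2: stability of the derivative.* Both $\rho_k$ and $\rho_k+e_k$ are probability measures, so they have norm one. Differentiating (6) gives $\|\dot e_k\|\le\delta_k'\|\dot\rho_k\|$, with

$$\delta'_k=4\delta_k(1+\delta_k)+2\delta_k^2(1+\delta_k)^2.$$

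On functionals that annihilate constants, use the equivalent norm $|\mu|=\sup_{j\ge0}\theta^{-j}\|\mu L^j\|$. It satisfies $|\mu L|\le\theta|\mu|$. Differentiating the recursion therefore gives

$$|\dot\rho_{k+1}|\le(\theta+C\delta_k')|\dot\rho_k|+C.$$

The variable $\delta_k'$ is independent of $\dot\rho_k$ and has $L^r$ norm $O(1/\sigma)$. For large $\sigma$, the multiplier has $L^r$ norm at most $(1+\theta)/2$. Thus $\rho_k=\mathcal O(1)$, and (6) gives $e_k=\mathcal O(\sigma^{-1})$. By Lemma 1,

$$\rho_k-\nu=\sum_{j<k}e_jR^{k-j}=\mathcal O(\sigma^{-1}). \tag{7}$$

*Step 3: expansion.* In $\mathcal H$,

$$g_k=1+t_k^T(\pi-p)+\tfrac12\big(t_k^T(\pi-p)\big)^2-\frac{(\pi-p)^T(\pi-p)}{2\sigma^2}+\mathcal O(\sigma^{-3}).$$

Since $\nu(\pi-p)=0$, equations (6) and (7) give $e_j(\pi-p)=\Sigma t_j+\mathcal O(\sigma^{-2})$. Both terms have zero coordinate sum, and powers of $P^T$ decay exponentially on such vectors. By (1),

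$$\rho_k(\pi-p)=\sum_{j<k}(P^T)^{k-j}\Sigma t_j+\mathcal O(\sigma^{-2}).$$

Applying (7) to the quadratic terms, we obtain

$$\rho_k(g_k)=1+\sum_{j<k}t_k^T(P^T)^{k-j}\Sigma t_j+\tfrac12t_k^T\Sigma t_k-\frac{\operatorname{tr}\Sigma}{2\sigma^2}+\mathcal O(\sigma^{-3}).$$

Differentiate, and use $\dot\Sigma\in\mathcal S$ and $1/\rho_k(g_k)\le1+\delta_k$. The derivative of $\log\rho_k(g_k)$ then has $L^2$ norm at most $C(\sigma^{-2}\|\dot\Sigma\|+\sigma^{-3})$. These conditional scores are martingale differences, so their variances add. This proves (2). ∎

### A.3 Proof of Theorem 1

Among interior points of $\mathcal U$ with distinct columns, choose $B_*$ at which the derivative of $\Sigma$ has maximal rank. The rank is constant near $B_*$.

If $d=3$, this rank is less than $\dim\mathcal B$. The constant rank theorem gives a smooth unit-speed curve $B(t)$, with $B(0)=B_*$, along which $\Sigma$ is constant. If $d=2$, take any unit-speed line through $B_*$. In both cases Lemma 2 gives $I_N\le CN\sigma^{-2d}$ along the curve.

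Let $f_t$ be the density of the sample under $B(t)$. Then

$$\operatorname{TV}(f_0,f_{3\varepsilon})\le\big\|\sqrt{f_0}-\sqrt{f_{3\varepsilon}}\big\|_2\le\frac12\int_0^{3\varepsilon}\sqrt{I_N}\,dt\le C\varepsilon\sqrt N\,\sigma^{-d}.$$

Since the columns of $B_*$ are distinct, $\operatorname{dist}(B(0),B(3\varepsilon))>2\varepsilon$ for small $\varepsilon$. An estimator that succeeds with probability $3/4$ at both points forces the total variation to be at least $1/2$. ∎

### A.4 Proof of Theorem 2

The finite chain $(x_j,y_j)$ and its time reversal have positive transition matrices. Couple a stationary copy with a copy conditioned on $y_k=y$. Starting from time $k$, run them independently in each direction until they meet, and identically thereafter. The expected number of differing observations is bounded by a constant.

By filter forgetting, changing one observation changes the posteriors by an exponentially decaying sequence. Changing the differing observations one at a time gives $\mathbb E\sum_j\|\pi_j-\pi'_j\|\le C$.

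Gaussian laws with covariance $\sigma^2I$ and mean difference $z$ have total variation at most $\|z\|/\sigma$. So conditioning on $y_k=y$ changes the law of the data by at most $C/\sigma$ in total variation. As $\Pr[y_k=y]=b_y^Tp$,

$$\Pr[\hat y_k=y_k]\le\sum_y(b_y^Tp)\Pr[\hat y_k=y]+C/\sigma\le\max_yb_y^Tp+C/\sigma.\qquad∎$$

### A.5 Proof of Lemma 3

The rank is at most $n_*$. The minors of the derivative are analytic on the connected set $\mathcal P\times\mathcal B$, so it suffices to find one model attaining $n_*$.

Take a positive probability vector $p$, put $D=\operatorname{diag}(p)$, and let

$$P=\mathbb 1p^T+\tau Q,\qquad Q\mathbb 1=0,\quad Q^Tp=0,$$

with $\tau$ small. Describe a sensor by the random vector $\ell$ that equals $b_y/q_y$ with probability $q_y=b_y^Tp$. It satisfies $\mathbb E\ell=\mathbb 1$ and $p^T\ell=1$. Conversely, any positive random vector with $Y$ atoms and these two properties defines a sensor.

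*Step 1: rank at $\tau=0$.* Here the posterior is distributed as $D\ell$. Call its covariance $\Sigma_0$. Take $B$ of rank $\min(X,Y)$ and put

$$\mathcal V=\{x:B^TDx=0\}=\{x\in p^\perp:\Sigma_0x=0\}.$$

Identify $\mathcal S$ with the quadratic forms on $p^\perp$, and let $\operatorname{res}$ denote restriction to $\mathcal V$.

For any matrix $A$ with $\mathbb 1^TA=0$, replacing $D\ell-p$ by $(I+tA)(D\ell-p)$ gives a curve of sensors with $\dot\Sigma_0=A\Sigma_0+\Sigma_0A^T$. These derivatives include all $az^T+za^T$ with $a\perp\mathbb 1$ and $z\in\operatorname{range}\Sigma_0$, and such matrices span $\ker(\operatorname{res})$.

If $Y\ge X$, then $\mathcal V=0$ and we are done. Assume now that $Y<X$. Then $\dim\mathcal V=X-Y$ and

$$\dim\ker(\operatorname{res})=\binom X2-\binom{X-Y+1}2. \tag{8}$$

*Step 2: expansion in $\tau$.* The predicted distribution is $p+\tau\eta$, where $\eta=Q^T\pi_{-1}$ has mean zero. The conditional second moment of $\pi_0$ is a smooth function of this prediction. Hence the linear term vanishes in the analytic expansion

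$$\Sigma=\Sigma_0+\tau^2\Sigma_2+\tau^3\Sigma_3+O(\tau^4).$$

For $x\in\mathcal V$, the filter equation gives the exact identity

$$x^T\Sigma x=\tau^2\,\mathbb E\,\frac{(x^T(\ell\circ\eta))^2}{1+\tau\ell^T\eta},$$

where $\ell$ is independent of $\eta$. We have $\mathbb E\eta\eta^T=Q^T\Sigma_0Q+O(\tau^2)$. Comparing coefficients yields

$$x^T\Sigma_2x=x^T\big(\mathbb E[\ell\ell^T]\circ Q^T\Sigma_0Q\big)x,\qquad x^T\Sigma_3x=-\mathbb E\big[(x^T(\ell\circ\eta_0))^2\,\ell^T\eta_0\big]. \tag{9}$$

Here $\eta_0=Q^TD\ell'$, with $\ell'$ an independent copy of $\ell$.

*Step 3: sensors with equal $\Sigma_0$.* Let $e$ be the first coordinate vector in $\mathbb R^{Y-1}$. For symmetric $H$, set

$$J(H)=\begin{bmatrix}0&e^T\\e&H\end{bmatrix}.$$

Choose $H_0$ so that $J(H_0)$ is the adjacency matrix of the path $1,2,\dots,Y$. Its eigenvalues are simple and its eigenvectors have nonzero first entries. For $H$ near $H_0$, write an orthonormal eigenbasis, smoothly in $H$, as $\sqrt{q_y}\,(1,\xi_y)$. The first row of the eigenvalue equation shows that the eigenvalues are $e^T\xi_y$.

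Let $\xi$ equal $\xi_y$ with probability $q_y$. The spectral decompositions of $I$ and $J(H)$ give $\sum_y q_y=1$ and

$$\mathbb E\xi=0,\qquad\mathbb E\xi\xi^T=I,\qquad\mathbb E[(e^T\xi)\xi\xi^T]=H.$$

Take $X\times(Y-1)$ matrices $V,U$, with $V$ small and of full column rank, $p^TV=0$ and $\mathbb 1^TU=0$. Define a sensor $B(H)$ by $\ell=\mathbb 1+V\xi$. Set $Q^T=[0,U]\,(D[\mathbb 1,V])^\dagger$, where $\dagger$ is the pseudoinverse. This $Q$ is admissible, and $\eta_0=U\xi'$ for an independent copy $\xi'$ of $\xi$.

Along $B(H)$, the objects $\Sigma_0$, $\mathbb E\ell\ell^T$ and $\mathcal V=\ker([\mathbb 1,V]^TD)$ are constant. By (9), so is $\operatorname{res}\Sigma_2$. Moreover, $\operatorname{res}\Sigma_3=-F(H)$, where

$$F(H)[x]=\mathbb E\Big[\big(x^T((\mathbb 1+V\xi)\circ U\xi')\big)^2\,\xi^TV^TU\xi'\Big],\qquad x\in\mathcal V.$$

*Step 4: the rank of $F$.* Let $h=\min(Y-1,X-Y)$. We choose $p,V,U$ so that the derivative of $F$ at $H_0$ has rank at least $\binom{h+1}2$.

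The formula for $F$ also makes sense when $p$ has zero entries. First let $p$ be uniform on the first $Y$ states. Let the first $Y$ rows of $V$ form a small matrix $V_1$ of rank $Y-1$ with zero column sums. Let each remaining row be $\beta e^T$. Since $[\mathbb 1,V_1]$ is invertible, $\mathcal V$ consists of the vectors $x=(0,z)$ with $z\in\mathbb R^{X-Y}$.

Let the last $X-Y$ rows of $U$ form a matrix $W$ of rank $h$. The invertibility of $[\mathbb 1,V_1]$ lets us choose the first $Y$ rows so that $\mathbb 1^TU=0$ and $V^TU=ee^T$. Then

$$F(H)[x]=\mathbb E\big[(1+\beta e^T\xi)^2e^T\xi\big]\;\mathbb E\big[(z^TW\xi')^2e^T\xi'\big]=(2\beta+\beta^2e^THe)\,z^TWHW^Tz.$$

As $\beta\to0$, the derivative of $F/\beta$ tends to $\dot H\mapsto2W\dot HW^T$, which has rank $\binom{h+1}2$. Fix a small $\beta\ne0$.

Now move $p$ slightly into the open simplex, and replace $V$ by $V-\mathbb 1p^TV$. The matrix $[\mathbb 1,V]^TD$ retains rank $Y$, so $\mathcal V$ varies continuously. The lower bound on the rank therefore persists.

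*Step 5: adding the ranks.* At $B(H_0)$, choose a space of sensor directions that the derivative of $\Sigma_0$ maps bijectively onto $\ker(\operatorname{res})$. Also choose a $\binom{h+1}2$-dimensional space of directions $\dot H$ on which the derivative of $F$ is injective. Split $\mathcal S$ into $\ker(\operatorname{res})$ and a complement. On the two chosen spaces, the derivative of $\Sigma$ has the block form

$$\begin{bmatrix}A_1+O(\tau^2)&O(\tau^2)\\O(\tau^2)&-\tau^3A_2+O(\tau^4)\end{bmatrix},$$

with $A_1$ invertible and $A_2$ injective. Its Schur complement is $-\tau^3A_2+O(\tau^4)$, which is injective for small $\tau\neq0$. By (8), the rank is at least

$$\binom X2-\binom{X-Y+1}2+\binom{h+1}2.$$

This equals $\binom X2$ when $h=X-Y$, and $X(Y-1)$ when $h=Y-1$. ∎

### A.6 Proof of Lemma 4

By analyticity, it suffices to find one $P\in\mathcal P$ for the given $B$. We use a chain that rarely leaves state 1.

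*Step 1: a two-state filter inside the model.* Since no two columns of $B$ are collinear, there are positive weights $a_2,\dots,a_X$, summing to one, for which the numbers

$$\ell_y=\frac1{q_y}\sum_{i\ge2}a_iB_{iy},\qquad\text{where now } q_y=B_{1y},$$

are distinct. For $i,j\ge2$, set $P_{1i}=\alpha a_i$ and $P_{ji}=(\alpha+\lambda)a_i$, and complete the first column to make $P$ stochastic. This matrix is positive for $0<\lambda<1$ and small $\alpha>0$.

Put $u_k=\sum_{i\ge2}[\pi_k]_i$ and $s_k=\alpha+\lambda u_{k-1}$. Then

$$u_k=\psi_{y_k}(s_k),\qquad \psi_y(s)=\frac{s\ell_y}{1-s+s\ell_y}.$$

The chain $u_k$ has transition operator $L_\alpha f(u)=Kf(\alpha+\lambda u)$, where

$$Kf(s)=\sum_yq_y(1-s+s\ell_y)f(\psi_y(s)).$$

Let $\mu_j=\sum_yq_y\ell_y^j$, so that $\mu_0=\mu_1=1$. The map $(q,\ell)\mapsto(\mu_0,\dots,\mu_{2Y-1})$ has a nonsingular Jacobian, a confluent Vandermonde matrix with rescaled columns. Hence $\mu_2,\dots,\mu_{2Y-1}$ are local coordinates for the two-state sensor $(q,\ell)$.

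The map $\psi_y$ multiplies the odds $s/(1-s)$ by $\ell_y$. Therefore

$$K\phi_j=\mu_j\phi_j,\qquad\phi_j(u)=u^j(1-u)^{1-j}. \tag{10}$$

Since $\phi_j=u^j+O(u^{j+1})$, every power series has a unique formal expansion $f=\sum_jc_j(f)\phi_j$.

*Step 2: choice of $\lambda$.* The operator $L_0$ does not lower the order of vanishing at zero. We claim that, for all but finitely many $\lambda$,

$$L_0u^2,\dots,L_0^{2Y-3}u^2\quad\text{form a basis of}\quad u^2\mathbb R[[u]]\big/u^{2Y-1}\mathbb R[[u]]. \tag{11}$$

The relevant determinant is a polynomial in $\lambda$. At $\lambda=1$, the identity $u^2=\sum_{j\ge2}(-1)^j\phi_j$ and (10) give

$$L_0^ku^2=\sum_{j\ge2}(-1)^j\mu_j^k\phi_j.$$

Strict log-convexity of moments gives $1<\mu_2<\mu_3<\cdots$. So at $\lambda=1$ the determinant is a nonzero multiple of a nonzero Vandermonde determinant, which proves the claim. Fix $\lambda\in(0,1/\ell_{\max})$ satisfying (11).

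*Step 3: the limit $\alpha\to0$.* Work with bounded holomorphic functions on a small disc about zero. The operator $L_0$ fixes constants and preserves the subspace $\{f(0)=0\}$. Since $\lambda\ell_{\max}<1$, Schwarz's lemma shows that it is a strict contraction on that subspace, provided the disc is small enough.

This spectral gap persists for small $\alpha$ and nearby sensors. With $\nu_\alpha$ the invariant law, the operator

$$Z_\alpha f=\sum_{i\ge0}\big(L_\alpha^if-\nu_\alpha(f)\big)$$

is therefore continuous at $\alpha=0$. On $\{f(0)=0\}$ we have $Z_0=(I-L_0)^{-1}$. Differentiating $\nu_\alpha L_\alpha=\nu_\alpha$ gives

$$\dot\nu_\alpha=\nu_\alpha\dot L_\alpha Z_\alpha. \tag{12}$$

Let $A=(1-\lambda\ell_{\max})^{-1}$. Since $\psi_y(s)\le\ell_{\max}s$, the interval $[0,\ell_{\max}A\alpha]$ is invariant for $u_k$ and supports $\nu_\alpha$. On it, $\alpha\le s\le A\alpha$. Hence $\omega_j=\mathbb Es_0^j$ is of order $\alpha^j$.

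*Step 4: determining the two-state sensor.* For $2\le j\le2Y-1$, let $\partial_j$ denote differentiation in the coordinate $\mu_j$. By (10) and Cauchy's estimates,

$$(\partial_jK)f(s)=c_j(f)s^j+O(\|f\|\,|s|^{j+1}). \tag{13}$$

Put $f_0=u^2$ and $f_k=uL_\alpha^ku^2$ for $1\le k\le2Y-3$. The numbers $\nu_\alpha(f_k)$ are $\mathbb Eu_0^2$ and $\mathbb E[u_0u_k^2]$, which are affine functions of (3).

By (12) and (13),

$$(\partial_j\nu_\alpha)(f_k)=\omega_j\big(c_j(Z_\alpha f_k)+O(\alpha)\big).$$

Also $\nu_\alpha(\partial_jf_k)=O(\alpha^{j+1})$. Indeed, each term of $\partial_jL_\alpha^ku^2$ is $O(\alpha^j)$ on the invariant interval by (13), and the factor $u$ is $O(\alpha)$. Thus

$$\omega_j^{-1}\,\partial_j\big[\nu_\alpha(f_k)\big]\longrightarrow c_j\big((I-L_0)^{-1}f_k|_{\alpha=0}\big).$$

The limiting square matrix is invertible. To see this, work in $u^2\mathbb R[[u]]/u^{2Y}\mathbb R[[u]]$. By (11), the $f_k|_{\alpha=0}$ form a basis. The operator $I-L_0$ is triangular with diagonal entries $1-\lambda^j\mu_j>0$. Finally, $c_2,\dots,c_{2Y-1}$ are coordinates on this space.

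Consequently, for small $\alpha$, any $\dot B$ annihilated by the derivative of (3) leaves the two-state sensor unchanged:

$$\dot B_{1y}=0,\qquad\sum_{i\ge2}a_i\dot B_{iy}=0\qquad\text{for all }y. \tag{14}$$

*Step 5: determining the individual rows.* By (14), $L_\alpha$ and $\nu_\alpha$ are constant along $B+t\dot B$. For $i\ge2$, the filter equation gives

$$\mathbb E\big[[\pi_0]_if(u_0)\big]=a_i\,\mathbb E\Big[s_0\sum_yB_{iy}f(\psi_y(s_0))\Big].$$

For $f\in\{u,L_\alpha u^2,\dots,L_\alpha^{2Y-3}u^2\}$, the left side is an affine function of (3). So $h_y=\dot B_{iy}$ satisfies $\sum_yh_y=0$ and, for these $f$,

$$\mathbb E\Big[s_0\sum_yh_yf(\psi_y(s_0))\Big]=0. \tag{15}$$

Choose the basis $h^{(1)},\dots,h^{(Y-1)}$ of zero-sum vectors defined by $\sum_yh^{(j)}_y\ell_y^n=\delta_{jn}$ for $0\le n\le Y-1$. Let $c_j'(f)$ be the coefficient of $(u/(1-u))^j$ when $f$ is expanded in powers of the odds. Then

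$$\sum_yh_y^{(j)}f(\psi_y(s))=c_j'(f)s^j+O(\|f\|\,|s|^{j+1}).$$

Write the linear system (15) in this basis and divide column $j$ by $\omega_{j+1}$. Its matrix tends to $(c_j'(f))$, with $f\in\{u,L_0u^2,\dots,L_0^{2Y-3}u^2\}$.

By (11), these functions span $u\mathbb R[[u]]/u^Y\mathbb R[[u]]$, on which $c_1',\dots,c'_{Y-1}$ are coordinates. The limit therefore has full column rank. For small $\alpha$, (15) forces $h=0$ for every $i\ge 2$, and so $\dot B=0$. ∎

### A.7 Proof of Theorem 3

*Proof of i).* The lower bound is Theorem 1. For the upper bound, let $w\sim\mathcal N(0,I_X)$ and define

$$\gamma(z)=\mathbb E\,\mathbf e_{\arg\max(z+w)}=\mathbb E\big[\mathbf e_{\arg\max w}\exp(w^Tz-z^Tz/2)\big].$$

This function is entire, and $\gamma(0)=\mathbb 1/X$. Its derivative at zero commutes with permutations, annihilates $\mathbb 1$, and has trace $\mathbb E\max_iw_i$. It therefore equals $\kappa(I-\mathbb 1\mathbb 1^T/X)$. It follows that

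$$\mathbb E[v_k\mid\pi_k]=h_\sigma(\pi_k),\qquad h_\sigma(\pi)=\pi+O(1/\sigma)\quad\text{in }\mathcal H.$$

The factors in (4) involve distinct times, so they are conditionally independent given the posteriors. The products thus have means $\nu(h_\sigma\otimes Lh_\sigma)$ and $\nu\big(h_\sigma\otimes L^k(h_\sigma\otimes Lh_\sigma)\big)$.

By Lemma 1 and (1), $m_\sigma$ converges locally in $C^1$ to a map $m_\infty$. Its components are $(\Sigma+pp^T)P$ and, if $d=3$, the tensors $M_k$ with $P^T$ applied to the last factor. By the definition of $\mathcal G$, the derivative of $m_\infty$ at $B_0$ is injective. Integrating derivatives along segments in a small ball $\mathcal U$ gives, for all large $\sigma$,

$$\|m_\sigma(B)-m_\sigma(B')\|\ge c\|B-B'\|,\qquad B,B'\in\mathcal U. \tag{16}$$

Each product in (4) is $O(\sigma^d)$ and overlaps a bounded number of others in time. For two disjoint windows, conditioning on the posteriors replaces each $v_t$ by $h_\sigma(\pi_t)$. Lemma 1 then bounds their covariance by $C\theta^g$, where $g$ is the gap between them. So for $N\ge4Y$,

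$$\mathbb E_B\|\hat m-m_\sigma(B)\|^2\le C\sigma^{2d}/N. \tag{17}$$

By (5) and (16),

$$\|\hat B-B\|\le(2/c)\|\hat m-m_\sigma(B)\|. \tag{18}$$

Chebyshev's inequality completes the proof.

*Proof of ii).* Form both types of averages in (4), with $\tilde\pi_t$ in place of $v_t$. Their means are exactly the limiting moments above. The argument for (17) bounds their variances by $C\sigma^4/N$ and $C\sigma^6/N$, respectively.

The Cramér–Rao inequality, the invertibility of $P$, and the injectivity of the derivative of (3) now give

$$I_N(B_0;\dot B)\ge cN\big(\sigma^{-4}\|\dot\Sigma\|^2+\sigma^{-6}\|\dot B\|^2\big).$$

This matches (2). The quadratic form $\dot B\mapsto\|\dot\Sigma\|^2$ has rank $n_*$, so the claim follows from the min–max principle for eigenvalues.

*Proof of iii).* By compactness, there are $r,c>0$ such that (16) holds on the ball of radius $r$ about every point of $\mathcal K$.

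Sensors in $\mathcal K$ have no collinear columns, as noted after Lemma 4. As in [1], the entrywise ratio of $\pi_1$ to $P^T\pi_0$ gives the direction of $b_{y_1}$. The direction of $b_y$ occurs with probability $b_y^Tp$, which fixes its scale. Hence the law of $(\pi_0,\pi_1)$ determines $B\in\mathcal K$ up to permutation. This law has bounded support, so its moments do too.

The set $\{(B,B')\in\mathcal K^2:\operatorname{dist}(B,B')\ge r\}$ is compact. Finitely many moments of $(\pi_0,\pi_1)$ therefore separate all its pairs by a fixed positive amount. Let $n$ be their largest degree. Products of scaled Hermite polynomials in $(\tilde\pi_t,\tilde\pi_{t+1})$ estimate these moments without bias. As in (17), their time averages have variance at most $C\sigma^{2n}/N$.

For $N\ge C\sigma^{2n}$, minimum-distance fitting over $\mathcal K$ thus gives $\bar B$ with $\operatorname{dist}(\bar B,B)<r$, with probability at least $7/8$. Apply (5) on the ball of radius $r$ about $\bar B$. On this event the ball contains a column permutation of $B$, to which the deterministic bound (18) applies. By (17) and a union bound, the claim holds with $a=2n$. ∎

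### A.8 Proof of Remark 1

Let $E$ be the linear span of the support of $\nu$. It is invariant under every $\operatorname{diag}(b_y)P^T$, and hence under their sum $P^T$. Since $P$ is invertible, $P^TE=E$, so $E$ is invariant under every $\operatorname{diag}(b_y)$. When the rows of $B$ are distinct, these matrices generate all diagonal matrices. As $E$ contains a positive vector, $E=\mathbb R^X$.

Thus $S=\mathbb E\pi_0\pi_0^T$ is invertible. The limiting moments at lags one and two are $SP$ and $SP^2$, and they determine $P=(SP)^{-1}SP^2$ smoothly. The enlarged moment map therefore has injective derivative in $(P,B)$ jointly, and the proof of the upper bound in i) applies unchanged. ∎
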